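# ON THE NUMBER OF CONVERGENT MOMENTS OF STATISTICAL ESTIMATORS

Claude

*Autonomous unpublished manuscript*

SUMMARY. Suppose that the normalised likelihood ratio of a locally asymptotically mixed normal family is Hölder continuous in the mean, and that at each single point $h$ it decays like a fixed power $|h|^{-N}$. The exact number of moments whose convergence is then guaranteed is found for maximum likelihood estimators, for maximum probability and Bayes estimators, and for the best possible estimator. The three numbers differ, and each depends on the dimension $k$ of the parameter. For instance, when the normalised Fisher information is bounded, convergence of the mean square error of the posterior mean is guaranteed if and only if $N>k^2+2k+2$. An estimator built from the level sets of the likelihood needs only $N>2k+2$, and no estimator needs less. The exact threshold for the Bernstein–von Mises theorem is also obtained; in the same case it is $N>k(k+2)/2$.

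## 1. Introduction

Jeganathan (1982), extending Ibragimov and Khasminskii (1972–73), proved that all moments of maximum likelihood estimators (MLE), maximum probability estimators (MPE) and Bayes estimators converge, for dependent observations and a $k$-dimensional parameter. His principal assumption, (A.10), is that the normalised likelihood ratio satisfies

$$P[Z_n(h)\ge |h|^{-N}]\le K|h|^{-N} \tag{1}$$

for every $N$, with $K$ depending on $N$. He expected the dimension to be immaterial, and his conclusion is indeed the same for all $k$ and all three estimators.

With a mixed normal limit, however, (1) may hold only up to a certain $N$. Take a normal linear regression whose regressors cycle through $N>k$ independent standard normal vectors, drawn once and for all. The limiting information is a Wishart matrix, and $EZ_n^{1/2}(h)$ is of order $|h|^{-N}$. The limit law of the MLE is a multivariate $t$, with moments only below the order $N-k+1$. We therefore ask: *how many moments does a bound like (1) secure for one fixed $N$, and does the answer depend on the estimator?*

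The earlier results known to us are sufficient conditions. Ibragimov and Has'minskii (1981, Sections I.5 and I.10) combine a Hölder condition in the mean with decay of $EZ_n^{1/2}(h)$ faster than every power. Yoshida (2011, 2021) obtains large deviation inequalities and moments of finite order. He assumes a twice differentiable log-likelihood, moment bounds on suprema over the parameter, and a tail bound on an index of identifiability. These results do not identify the critical order, or show whether another estimator could do better.

We answer the question under the Hölder condition of Ibragimov and Has'minskii. Suppose for the moment that it holds uniformly, with exponent $\alpha$, and put $\kappa=k/\alpha$. Bounded Fisher information corresponds to $\alpha=2$. Then (1) guarantees convergence of the $m$-th moment exactly in the following ranges.

| Estimator | Condition |
|---|---|
| best possible | $N>m(1+\kappa)+k$ |
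| MPE and Bayes | $N>m(1+\kappa+\kappa^2)+k(1+\kappa)$ |
| MLE | $N>(m+k)(1+\kappa+\kappa^2+\cdots)$ |

The loss for the Bayes estimator may be any power of the distance from $1$ to $m+1$. The gaps come from rare false peaks of the likelihood. A false peak misleads the MLE if it is higher than the true peak. It misleads a Bayes estimator if it has more mass, even when it is very thin. It misleads every estimator if it has the same shape as the true peak.

The upper bound for the MLE is the argument of Ibragimov and Has'minskii with the exponents tracked, and Lemma 1 is a variant of Jeganathan's Lemma 3. Our contributions are the bound for MPE and Bayes estimators, the optimal estimator, and the sharpness of all three conditions. The construction of estimators from tests goes back to LeCam (1973), and our optimal estimator selects a scale by the device of Lepskii (1990). We also use fractional powers of the likelihood, following Walker and Hjort (2001) and Bhattacharya, Pati and Yang (2019). Spurious peaks are a classical source of inconsistency; see Bahadur (1958) and Barron, Schervish and Wasserman (1999).

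Section 2 lists the assumptions, and Section 3 contains the estimates for the likelihood. The convergence theorems are in Section 4. Section 5 gives the examples showing that the conditions cannot be relaxed.

## 2. Assumptions

Let $X_1,X_2,\dots$ have law $P_\theta$, where $\theta$ lies in an open set $\Theta\subseteq R^k$. Let $L_n(\theta)$ be a finite, jointly measurable density of $(X_1,\dots,X_n)$ with respect to a $\sigma$-finite measure. Let $\theta_0$ be the true value, and let $\delta_n$ be nonsingular matrices with $\|\delta_n\|\to0$.

We suppose that $\Omega_n=\{h:\theta_0+\delta_nh\in\Theta\}$ is a box, that is, a product of intervals, bounded or not. This holds if $\Theta=R^k$, or if $\Theta$ is a box and $\delta_n$ is diagonal. Set

$$Z_n(h)=L_n(\theta_0+\delta_nh)/L_n(\theta_0)$$

on $\Omega_n$, and $Z_n=0$ elsewhere. The symbols $P$ and $E$ refer to $\theta_0$, and vol is Lebesgue measure. We always take $n$ so large that $\Omega_n\supseteq[-1,1]^k$. Positive constants $C,c$ do not depend on $n$ and may change from line to line.

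(H.1) : There are random vectors $W_n$ and positive definite matrices $T_n$ such that $Z_n(h)-R_n(h)\to0$ in probability for each $h$, where

$$R_n(h)=\exp(h'T_n^{1/2}W_n-\tfrac12h'T_nh).$$

Moreover $(W_n,T_n)$ converges in law to $(W,T)$, where $T$ is a.s. positive definite and $W$ is standard normal and independent of $T$.

(H.2) : For some $q\ge1$, $0<\alpha\le q$, $b\ge0$ and $K<\infty$,

$$E|Z_n^{1/q}(h)-Z_n^{1/q}(g)|^q\le K(1+|h|+|g|)^b|h-g|^\alpha,\qquad h,g\in\Omega_n .$$

(H.3) : For some $N>0$, $0\le s<1$ and $K<\infty$,

$$E\min\{Z_n(h),Z_n^s(h)\}\le K|h|^{-N}.$$

*Remark* : For positive, continuously differentiable densities, (H.2) holds with $\alpha=q$ and $b=0$ if $E_\theta|\delta_n'\nabla\log L_n(\theta)|^q$ is bounded in $n$ and $\theta$. For $s=0$ the left side of (H.3) is $E\min\{Z_n(h),1\}$, the least sum of error probabilities in testing $\theta_0$ against $\theta_0+\delta_nh$. Thus (1) implies (H.3) with $s=0$. For $s>0$, (H.3) follows from

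$$EZ_n^s(h)\le K|h|^{-N}, \tag{2}$$

which for $s=1/2$ is a bound on the Hellinger affinity.

Put $\kappa=k/\alpha$ and $\rho=(1-s)\kappa$. The three critical orders are

$$m_L=N-k-\kappa(N+b),\qquad m_B=\frac{N-k-\rho(k+b)}{1+\kappa+\rho\kappa},\qquad m_*=\frac{N-k}{1+\kappa}.$$

We have $m_B<m_*$ whenever $m_*>0$, and $m_L<m_B$ whenever $m_B>0$. The table in Section 1 is the case $s=b=0$.

For an estimator $t_n$ write $u_n=\delta_n^{-1}(t_n-\theta_0)$, and let $\zeta_n=T_n^{-1/2}W_n$. We call $t_n$ *efficient of order $m$* if $u_n-\zeta_n\to0$ in probability and

$$P[|u_n|>r]\le Cr^{-m}$$

for all large $n$ and all $r\ge1$. Uniform integrability then gives

$$\lim_{n\to\infty}E|u_n|^{m'}=E|T^{-1/2}W|^{m'}<\infty,\qquad 0<m'<m .$$

No moment condition on $T^{-1}$ is assumed.

## 3. Estimates for the likelihood ratio

The first lemma shows that the peak at the true value is seldom narrow.

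**Lemma 1 :** *Suppose (H.2) holds, and let $U$ be a ball centred at $0$. Then for all $v>0$*

$$P\big[\operatorname{vol}\{h\in U:Z_n(h)\ge\tfrac12\}\le v\big]\le Cv^{1/\kappa}.$$

*Proof* : We may take $v$ so small that the cube $Q$ with centre $0$ and volume $2v$ lies in $U\cap[-1,1]^k$. Since $Z_n(0)=1$, (H.2) gives $P[Z_n(h)<\frac12]\le Cv^{1/\kappa}$ for $h\in Q$. Hence the volume of $\{h\in Q:Z_n(h)<\frac12\}$ has mean at most $Cv^{1+1/\kappa}$. On the event in question this volume is at least $v$, and Markov's inequality applies. ∎

The next theorem controls the likelihood far from the true value. Its second part bounds an integral without passing through a supremum.

**Theorem 1 :** *Suppose (H.2) and (H.3) hold, and let $r\ge1$.*

(i) *If $m_L>0$ and $L_n$ is continuous in $\theta$, then for each fixed $\varepsilon>0$*

$$P\Big[\sup_{|h|\ge r}Z_n(h)\ge\varepsilon\Big]\le Cr^{-m_L}.$$

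(ii) *If $m=m_B>0$ and $0\le\gamma<(1+\kappa)m$, then for all $0<\tau\le1$*

$$P\Big[\int_{|h|\ge r}(|h|/r)^\gamma Z_n(h)\,dh>\tau r^{-\kappa m}\Big]\le Cr^{-m}/\tau. \tag{3}$$

*Proof* : By enlarging $C$ we may suppose $r\ge4\sqrt k$. Write $Z=Z_n$, $V=Z^{1/q}$ and $S=\{r\le|h|<2r\}$. Given $\eta\le1$, partition $\Omega_n$ into boxes with sides between $\eta$ and $2\eta$, and keep the boxes $Q$ that meet $S$. They lie in $\{r/2\le|h|\le3r\}$, and their number is at most $C(r/\eta)^k$.

(i) The inequality $m_L>0$ forces $\alpha>k$. We use Kolmogorov's criterion (Revuz and Yor, 1999, Theorem I.2.1, rescaled): if a continuous field $Y$ on such a box satisfies $E|Y(h)-Y(g)|^q\le K'|h-g|^\alpha$ with $\alpha>k$, then $E\sup_{h,g}|Y(h)-Y(g)|^q\le CK'\eta^\alpha$.

If $Z\ge\varepsilon$ somewhere in $Q$, then either the value of $V$ at the centre of $Q$ or its oscillation on $Q$ is at least $\varepsilon^{1/q}/2$. Therefore

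$$P\Big[\sup_SZ\ge\varepsilon\Big]\le C(r/\eta)^k(r^{-N}+r^b\eta^\alpha).$$

With $\eta^\alpha=r^{-N-b}$ the right side is $Cr^{-m_L}$. Sum this bound over $r,2r,4r,\dots$.

(ii) Choose

$$v=r^{-\kappa m},\qquad \eta^\alpha=r^{-(1+\kappa)m-k-b},\qquad M=v/\eta^k\ge1 .$$

The definition of $m_B$ gives $M^s\eta^k=r^{m+k-N}$. Set

$$A=\sum_Q\int_Q\min(Z,Z^s)\,dh,\qquad D=\sum_Q\frac1{\operatorname{vol}Q}\int_Q\int_Q|V(h)-V(g)|^q\,dg\,dh .$$

By (H.3) and (H.2),

$$EA\le Cr^{k-N}=Cr^{-m}M^s\eta^k,\qquad ED\le Cr^{k+b}\eta^\alpha=Cr^{-m}v .$$

So, outside an event of probability at most $Cr^{-m}/\tau$,

$$A\le2^{-q-1}\tau M^s\eta^k,\qquad D\le2^{-q-1}\tau v. \tag{4}$$

Assume (4). The part of $\bigcup Q$ where $Z>M$ has volume at most $A/M^s<\eta^k/2$. Thus $V\le M^{1/q}$ on at least half of every $Q$, and for $h\in Q$

$$(V(h)-M^{1/q})_+^q\le\frac2{\operatorname{vol}Q}\int_Q|V(h)-V(g)|^q\,dg .$$

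We also have

$$Z\le2^{q-1}\{\min(Z,M)+(V-M^{1/q})_+^q\},\qquad \min(Z,M)\le M^{1-s}\min(Z,Z^s).$$

Hence $\int_SZ\le2^{q-1}(M^{1-s}A+2D)\le\tau v$. We have proved that

$$P\Big[\int_SZ\,dh>\tau r^{-\kappa m}\Big]\le Cr^{-m}/\tau. \tag{5}$$

Now choose $0\le\beta<m$ with $\beta+\kappa m>\gamma$. Apply (5) with $2^ir$ and $c\tau2^{-i\beta}$ in place of $r$ and $\tau$, for $i\ge0$, where $1/c=\sum_i2^{(i+1)\gamma-i(\beta+\kappa m)}$. The exceptional probabilities add up to at most $Cr^{-m}/\tau$. Outside these events the integral in (3) is at most $\tau r^{-\kappa m}$. ∎

**Lemma 2 :** *Suppose (H.1)–(H.3) hold. The following quantities tend to zero in probability:*

(i) $\sup_h|Z_n-R_n|$, *under the conditions of Theorem 1(i);*

(ii) $\int(1+|h|^\gamma)|Z_n-R_n|\,dh$, *under the conditions of Theorem 1(ii);*

(iii) $\int\min(1,|Z_n-R_n|)\,dh$, *if $N>k$;*

(iv) $\int|Z_n^s-R_n^s|\,dh$, *if $N>k$ and (2) holds with $s>0$.*

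*Proof* : In each case the contribution of $\{|h|\ge r\}$ is small in probability for large $r$, uniformly in $n$. For $R_n$ this holds because $W_n$, $T_n$ and $T_n^{-1}$ are bounded in probability. For $Z_n$ it follows in (i) and (ii) from Theorem 1, on taking $\tau=r^{-\beta}$ with $\beta$ as above. In (iii) and (iv) it follows by integrating (H.3) and (2). It remains to consider a fixed ball $U$.

In case (i), Kolmogorov's criterion makes $Z_n^{1/q}$ equicontinuous in probability on $U$. The same is true of $R_n^{1/q}$, so the convergence in (H.1) is uniform on $U$.

In the other cases it suffices to prove $\int_U|Z_n-R_n|\to0$; for (iv) use $|x^s-y^s|\le|x-y|^s$. The nonnegative variables $Z_n(h)$ have mean at most one and converge in law to a variable of mean one. They are therefore uniformly integrable. On the event $G_n=\{|W_n|+\|T_n\|\le l\}$, the function $R_n$ is bounded on $U$ by a constant. Hence $E[|Z_n(h)-R_n(h)|;G_n]$ tends to zero boundedly on $U$. Integrate over $U$, and then let $l\to\infty$. ∎

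Lemma 2 reduces the proof of $u_n-\zeta_n\to0$ to a nonrandom statement. Suppose functions $z_n$ converge, in the relevant sense, to

$$R(h)=c\exp\{-\tfrac12(h-\zeta)'T(h-\zeta)\}. \tag{6}$$

It is enough to show that any value of the estimator computed from $z_n$ tends to $\zeta$. Indeed, a subsequence argument makes this statement uniform over compact sets of pairs $(W,T)$ with $T$ positive definite, and $(W_n,T_n)$ lies in such a set with probability close to one.

## 4. Convergence of moments of finite order

In (a) and (b) we suppose that measurable versions of the estimators exist. The results apply to any version.

(a) *Maximum likelihood estimators.*

**Theorem 2 :** *Suppose (H.1)–(H.3) hold, $L_n$ is continuous in $\theta$, and $m_L>0$. Then the MLE is efficient of order $m_L$.*

*Proof* : If $|u_n|\ge r$, then $\sup_{|h|\ge r}Z_n\ge1$, so Theorem 1(i) gives the tail bound. If $z_n\to R$ uniformly, the maximisers of $z_n$ tend to $\zeta$. Now use Lemma 2(i). ∎

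(b) *Maximum probability and Bayes estimators.* Let $U$ be a ball centred at $0$. The MPE of Weiss and Wolfowitz (1967) maximises the integral of $L_n$ over $(t+\delta_nU)\cap\Theta$ with respect to $t$.

Let $\pi$ be a positive, continuous and bounded prior density, possibly improper, and put $\pi_n(h)=\pi(\theta_0+\delta_nh)/\pi(\theta_0)$. For the Bayes estimator with loss $|\delta_n^{-1}(t-\theta)|^a$, $a\ge1$, the vector $u_n$ minimises

$$\Psi_n(u)=\int(|h-u|^a-|h|^a)\,\pi_n(h)Z_n(h)\,dh .$$

The subtracted term does not involve $u$. It makes the integral finite as soon as the posterior has a moment of order $a-1$.

**Theorem 3 :** *Suppose (H.1)–(H.3) hold and $m_B>0$. Then every MPE, and every Bayes estimator with $1\le a<1+(1+\kappa)m_B$, is efficient of order $m_B$. Further, the total variation distance between the posterior law of $h$ and the normal law with mean $\zeta_n$ and covariance $T_n^{-1}$ tends to zero in probability.*

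*Proof* : Let $m=m_B$, $0\le\gamma<(1+\kappa)m$ and $0<c\le1$. Lemma 1 with $v=r^{-\kappa m}$, together with (3) for $\tau=c/2$, gives

$$P\Big[\int_{|h|\ge r}(|h|/r)^\gamma Z_n\,dh\ge c\int_UZ_n\,dh\Big]\le Cr^{-m}. \tag{7}$$

For the MPE, if $|u_n|$ exceeds $r$ plus the radius of $U$, then the event in (7) occurs with $\gamma=0$ and $c=1$.

For the Bayes estimator take $\gamma=a-1$. Letting $r\to\infty$ in (3) shows that $\Psi_n$ is a.s. finite. Suppose $|u_n|\ge4r$. The difference $|h-u_n|^a-|h|^a$ is at least $\frac12|u_n|r^{a-1}$ for $|h|<r$. By convexity it is at least $-a|u_n||h|^{a-1}$ for every $h$. Since $\Psi_n(u_n)\le\Psi_n(0)=0$,

$$\int_{|h|<r}\pi_nZ_n\,dh\le2a\int_{|h|\ge r}(|h|/r)^{a-1}\pi_nZ_n\,dh .$$

The functions $\pi_n$ are uniformly bounded and tend to one locally uniformly. So the event in (7) occurs, with the unit ball for $U$ and a fixed $c$. Both tail bounds follow.

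The same properties of $\pi_n$ show that Lemma 2(ii) holds for $\pi_nZ_n$. This gives the assertion about the posterior.

Finally let $R$ be as in (6). If $z_n\to R$ in $L^1$, then $\int_{u+U}z_n\to\int_{u+U}R$ uniformly in $u$. The limit is log-concave, analytic, symmetric about $\zeta$ and zero at infinity, so $\zeta$ is its only maximiser. If $\int(1+|h|^{a-1})|z_n-R|\to0$, the convex functions $\Psi_n$ formed from $z_n$ converge pointwise to the one formed from $R$, whose only minimiser is $\zeta$. In both cases the estimator tends to $\zeta$. ∎

(c) *Estimators of the highest order.* Work in the coordinates $\delta_n^{-1}\theta$. By the median of a distribution on $R^k$ we mean the vector of the smallest medians of its marginals. For $v>0$ set

$$\ell(v)=\sup\{\ell:\operatorname{vol}\{L_n\ge\ell\}\ge v\},\qquad\Lambda(v)=\{L_n\ge\ell(v)\}.$$

Let $v_j=2^{-j\kappa m_*}$ for $j\ge0$. Let $\mu_j$ be the median of the uniform distribution on $\Lambda(v_j)$, or a fixed point if that distribution is undefined. Let $J$ be the least $j$ such that

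$$\|\mu_{i+1}-\mu_i\|_\infty\le3\cdot2^i\quad\text{for all } i\ge j,$$

with $J=0$ if there is none. We call $\delta_n\mu_J$ the *level set estimator*. It weighs a peak of the likelihood by the volume of its base, so a tall thin peak has little influence.

**Theorem 4 :** *Suppose (H.1)–(H.3) hold and $N>k$. Then the level set estimator is efficient of order $m_*$. If (2) holds with $s>0$, the same is true of the median of the distribution with density proportional to $L_n^s$.*

The second estimator requires no knowledge of $N$ or $\alpha$.

*Proof* : Translate the origin to $\delta_n^{-1}\theta_0$. Consider the event

$$\operatorname{vol}\{Z_n\ge\tfrac12\}>v_j,\qquad\operatorname{vol}\{|h|>2^j,\ Z_n\ge\tfrac12\}<v_j/2 .$$

By Lemma 1, (H.3) and Markov's inequality, it fails with probability at most

$$Cv_j^{1/\kappa}+C2^{j(k-N)}/v_j\le C2^{-jm_*}.$$

On this event $\{Z_n\ge\frac12\}$ has finite volume, and $\Lambda(v_j)$ is a subset of it with volume at least $v_j$. More than half of $\Lambda(v_j)$ then lies in $\{|h|\le2^j\}$, so $\|\mu_j\|_\infty\le2^j$.

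Thus, with probability at least $1-C2^{-jm_*}$, we have $\|\mu_i\|_\infty\le2^i$ for all $i\ge j$. In that case $J\le j$ and

$$\|\mu_J\|_\infty\le2^j+3\sum_{i<j}2^i\le4\cdot2^j .$$

This proves the tail bound, and shows that $J$ is bounded in probability.

It remains to show that $\mu_j-\zeta_n\to0$ for each fixed $j$, for which we use Lemma 2(iii). Let $z_n\to R$ in Lebesgue measure. For every $\ell>0$, the symmetric difference of $\{z_n\ge\ell\}$ and $\{R\ge\ell\}$ has volume tending to zero. The volume of $\{R\ge\ell\}$ is continuous and strictly decreasing on $(0,\max R]$. Hence the sets $\Lambda(v_j)$ formed from $z_n$ converge in measure to an ellipsoid with centre $\zeta$, and their medians tend to $\zeta$.

For the second estimator take $v=r^{-\kappa m_*}$. By Lemma 1 and (2),

$$\int_{|h|>r}Z_n^s\,dh<v/2<\int_{|h|\le1}Z_n^s\,dh$$

outside an event of probability at most $Cv^{1/\kappa}+Cr^{k-N}/v\le Cr^{-m_*}$. When these inequalities hold, the median lies in $[-r,r]^k$. Lemma 2(iv) completes the proof, since $R^s$ is proportional to a normal density with mean $\zeta$. ∎

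## 5. Sharpness of the orders and some remarks

We now show that each of Theorems 2–4 is best possible, and that convergence can fail at the critical order itself. The limit laws in the examples are normal, so the failure is not due to the limit.

**Theorem 5 :** *Fix $k,q,\alpha,b,N,s$ as in Section 2, and let $m>0$. In each case below there are independent observations with $\Theta=R^k$, densities infinitely differentiable in $\theta$, and scalars $\delta_n$, with the following properties. At every $\theta$, (H.1) holds with $T=I$ and (H.3) holds with a common constant. At $\theta_0=0$, (H.2) and (1) hold, and so does (2) if $s>0$. Moreover:*

(i) *If $m\ge m_L$, then $E|u_n|^m\to\infty$ for the MLE.*

(ii) *If $m\ge m_B$, then $E|u_n|^m\to\infty$ for every MPE and every Bayes estimator, whatever $\pi$ and $a\ge1$.*

(iii) *If $m\ge m_*$, all the listed assumptions hold at every $\theta$ with a common constant, and every sequence of estimators satisfies*

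$$\limsup_{n\to\infty}E_\theta|\delta_n^{-1}(t_n-\theta)|^m=\infty\quad\text{for almost every }\theta. \tag{8}$$

*In (i) and (ii) the estimators named also satisfy (8). In these two cases (H.2) holds uniformly in $\theta$ if $b=0$, and (2) holds uniformly in $\theta$ if $s=1/2$.*

We first construct a single observation and prove a lemma about it.

Let $\varphi$ be the standard normal density on $R^k$. Fix $\psi:R^k\to[0,1]$, equal to $1$ for $|h|\le\frac12$ and to $0$ for $|h|\ge1$, such that $\psi$ and $\psi^{1/q}$ are smooth. Let $l$ be a large integer, and let $j$ range over $l\le j\le l^2$. Put $r_j=2^j$ and $\Delta=2^{l^2+5}$. Define $p_j,\varepsilon_j,\eta_j,M_j$ in the three cases as follows.

| Case | $p_j$ | $\varepsilon_j^\alpha$ | $\eta_j^\alpha$ | $M_j$ |
|---|---|---|---|---|
| (i) | $r_j^{-m}$ | $r_j^{-m}$ | $r_j^{-N-b}$ | $5$ |
| (ii) | $r_j^{-m}$ | $r_j^{-m}$ | $r_j^{-(1+\kappa)m-k-b}$ | $5(\varepsilon_j/\eta_j)^k$ |
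| (iii) | $r_j^{-m}/j$ | $j^{1/\kappa}r_j^{-m}$ | $j^{1/\kappa}r_j^{-m}$ | $1$ |

For large $l$ we have $\varepsilon_j,\eta_j\le1$, $M_j\ge1$ and $M_j\eta_j^k\le5$. Substitution, with the assumed lower bound on $m$, gives

$$p_jM_j^s(\eta_j/r_j)^k\le5r_j^{-N}\quad\text{in all cases}, \tag{9}$$

$$p_jM_j(\eta_j/r_j)^k\eta_j^{-\alpha}\le5r_j^b\quad\text{in cases (i) and (ii)}. \tag{10}$$

Let $\lambda_j$ be the uniform distribution on $\{3r_j\le|z|\le5r_j\}$. In cases (i) and (ii), let $\nu_j$ be counting measure on the lattice $\Delta\mathbb Z^k$. In case (iii), let $\nu_j(dx)=\varepsilon_j^{-k}dx$.

The observation has parameter $h\in R^k$ and two kinds of outcome. A *special* outcome is a triple $(j,x,z)$. Its density with respect to $\nu_j(dx)\lambda_j(dz)$ is

$$f_h(j,x,z)=p_j\,\psi\Big(\frac{h-x}{\varepsilon_j}\Big)+p_jM_j\,\psi\Big(\frac{h-x-z}{\eta_j}\Big). \tag{11}$$

As functions of $h$, the two terms have disjoint supports; we call them the first and second peaks. The total mass $w(h)$ of the special outcomes is smooth and at most $C\sum_jp_j$. It therefore tends to zero uniformly as $l\to\infty$, and we take $l$ so large that $w\le\frac12$. An *ordinary* outcome is a point $y\in R^k$, with Lebesgue density $f_h(y)=(1-w(h))\varphi(y-h)$.

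Let $G_j(h,g)$ be the set of pairs $(x,z)$ for which the first peak is positive at $h$ and the second is positive at $g$. On this set $f_h\le p_j$ and $f_g\le p_jM_j$.

**Lemma 3 :** *With constants independent of $l$,*

$$\int|f_h^{1/q}-f_g^{1/q}|^q\le C(1+|h|+|g|)^b|h-g|^\alpha, \tag{12}$$

$$\sum_jp_jM_j^s\,(\nu_j\times\lambda_j)(G_j(h,g))\le C|h-g|^{-N}. \tag{13}$$

*In case (iii), (12) holds with $b=0$.*

*Proof* : The set $G_j(h,g)$ has measure at most $C(\eta_j/r_j)^k$. It is empty unless $2r_j\le|h-g|\le6r_j$, which allows at most two values of $j$. So (13) follows from (9).

In (12) we may suppose $d=|h-g|\le1$, because the left side is at most $2$. Since $\alpha\le q$,

$$|\psi^{1/q}(u)-\psi^{1/q}(u')|^q\le\min(1,C|u-u'|^\alpha).$$

In case (iii) the special outcomes therefore contribute at most

$$C\sum_jp_j(d/\varepsilon_j)^\alpha=Cd^\alpha\sum_jj^{-1-1/\kappa}\le Cd^\alpha .$$

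In cases (i) and (ii), only the lattice point $x$ nearest to $h$ can contribute. The first peak of index $j$ contributes at most $\min(\varepsilon_j^\alpha,Cd^\alpha)$. The indices with $\varepsilon_j\le4d$ give a geometric sum bounded by $Cd^\alpha$. Any other index contributes nothing unless $\varepsilon_j/4\le|h-x|\le2\varepsilon_j$, and the number of such indices is bounded.

The second peak contributes only if $2r_j\le|h-x|\le6r_j$. This allows at most two indices, and implies $|h|\ge2r_j$ because $0$ is a lattice point. By (10), each such contribution is at most $Cr_j^bd^\alpha\le C|h|^bd^\alpha$.

Let $I$ be the total contribution of the special outcomes. The triangle inequality in $L^q$ gives $|w(h)^{1/q}-w(g)^{1/q}|\le I^{1/q}$, and hence $|w(h)-w(g)|\le qI^{1/q}$. The ordinary outcomes thus contribute at most $CI+Cd^q$. ∎

*Proof of Theorem 5* : Let $X_n$ be the observation just constructed, with $l=l_n$ and parameter $\theta/\delta_n$, and let the $X_n$ be independent. Write $\Delta_n$ for the corresponding $\Delta$. Let $c_n$ be the largest power of $2$ with $\sqrt k\,c_n\le\frac12\min_j\varepsilon_j$. We let $l_n$ increase to infinity so slowly that $\sum_n(c_n/\Delta_n)^k=\infty$.

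Put $L_0=c_0=\delta_0=1$. Choose powers of $2$, $\delta_1,\delta_2,\dots$, successively so small that $\Delta_n\delta_n\le\min(1/n,\,c_{n-1}\delta_{n-1})$ and

$$\sup_{|\theta|\le n}\int\sup_{|h|\le\Delta_n}|L_{n-1}(\theta+\delta_nh)-L_{n-1}(\theta)|\le1/n, \tag{14}$$

where the integral is over the first $n-1$ observations. This is possible because $\sup_{|\theta|\le n+1}|\nabla L_{n-1}(\theta)|$ is integrable.

*Verification of the assumptions.* The observation $X_n$ is ordinary with probability tending to one. By (14), the earlier observations contribute to $Z_n(h)$ a factor tending to one in probability. Hence (H.1) holds at every $\theta$, with $T_n=I$ and $W_n=X_n-\theta/\delta_n$ on ordinary outcomes.

The $L^q$ distance between the $q$-th roots of two product densities is at most the sum of the distances between the factors. Since $\delta_n/\delta_i\le2^{i-n}$, (12) gives (H.2) at $0$. It gives (H.2) at every $\theta$ if $b=0$, and in case (iii).

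For the decay conditions, write $Z_n=YY'$, where $Y$ is the likelihood ratio of $X_n$. The factor $Y'$ is independent of $X_n$ and $EY'\le1$. By Jensen's inequality it suffices to prove (H.3) and (2) for $Y=f_g/f_h$, where $h$ now denotes the true parameter of $X_n$ and $g$ the alternative. We may assume $d=|h-g|>2$.

For $0<t<1$, the ordinary outcomes contribute at most $e^{-t(1-t)d^2/2}$ to $EY^t$. This is sufficient, since $\min(Y,Y^s)\le Y^t$ for $s\le t<1$. A special outcome with $f_hf_g>0$ lies in $G_j(h,g)$ or in $G_j(g,h)$. On the first set $f_hY^s\le p_jM_j^s$, and on the second $f_hY\le p_j$. Thus (13) gives (H.3) at every $\theta$.

It also gives (2) whenever $f_hY^s\le p_jM_j^s$ on the second set. This is so in case (iii), and when $s=1/2$. It is so at $\theta=0$ in cases (i) and (ii), because $G_j(g,0)$ is empty. At $\theta=0$, and at every $\theta$ in case (iii), (13) also gives

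$$P[YY'\ge d^{-N}]\le P[X_n\text{ is special},\,Y>0]+d^{N/2}e^{-d^2/8}\le Cd^{-N},$$

which is (1).

*Cases (i) and (ii).* Let $F_n=\delta_n(\Delta_n\mathbb Z^k+[0,c_n)^k)$. Every $F_n$ contains $0$. Membership in the different $F_n$ is decided by disjoint blocks of binary digits. On each unit lattice cube these are therefore independent events, with probabilities $(c_n/\Delta_n)^k$. So almost every $\theta$ belongs to infinitely many $F_n$.

Fix $\theta$, and take a large $n$ with $\theta\in F_n$. Then $\theta/\delta_n$ is within $\frac12\min_j\varepsilon_j$ of a lattice point $x$. Hence $X_n$ has the form $(j,x,z)$, for some $z$, with probability $p_j$. Independently, by (14), with probability at least $\frac12$,

$$\tfrac23\le L_{n-1}(\theta+\delta_nh)/L_{n-1}(\theta)\le\tfrac32\qquad\text{for all }|h|\le\Delta_n .$$

Suppose both events occur. In normalised coordinates, the likelihood and the posterior density are then each proportional to (11) times a function with values in $[\frac12,2]$.

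In case (i) the second peak is the higher, so the MLE lies within distance $1$ of $x+z$.

In case (ii) the second peak has at least $5/4$ times the mass of the first. For large $n$ a translate of $U$ can cover either peak but cannot meet both. So the MPE lies within a bounded distance of $x+z$. For a Bayes estimator, consider a point $u$ with $|u-x|\le|z|/3$. Replacing $u$ by $2x+z-u$ exchanges its distances from $x$ and $x+z$. This lowers the posterior risk by at least

$$\tfrac19(2^a-1)(|z|/3)^a-C|z|^{a-1},$$

which is positive for large $n$. The Bayes estimator therefore lies at distance more than $|z|/3\ge r_j$ from $x$.

In each case the normalised error is at least $r_j/2$, and so

$$E_\theta|\delta_n^{-1}(t_n-\theta)|^m\ge\tfrac12\sum_jp_j(r_j/2)^m=2^{-m-1}(l_n^2-l_n+1).$$

This proves (i) and (ii), and (8) for these estimators.

*Case (iii).* Let $t_n$ be any estimators, and let $A$ be a bounded set of positive volume. Let $\mathcal R_j(\theta,z)$ be the integral of

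$$|\delta_n^{-1}(t_n-\theta)|^m\,L_{n-1}(\theta)\,f_{\theta/\delta_n}(j,x,z)$$

over the first $n-1$ observations and over $\nu_j(dx)$. The risk at $\theta$ is at least $\sum_j\int\mathcal R_j(\theta,z)\lambda_j(dz)$.

Let $\theta\in A$ and $\theta'=\theta+\delta_nz$, with $n$ large. At $(j,x,z)$, both $f_{\theta/\delta_n}$ and $f_{\theta'/\delta_n}$ are at least $p_j\psi((\theta/\delta_n-x)/\varepsilon_j)$, whose $\nu_j$-integral is $p_j\int\psi$. By (14), $\int\min\{L_{n-1}(\theta),L_{n-1}(\theta')\}\ge\frac12$. Since $t_n$ cannot be within $r_j\delta_n$ of both $\theta$ and $\theta'$,

$$\mathcal R_j(\theta,z)+\mathcal R_j(\theta',z)\ge cp_jr_j^m=c/j .$$

As $|\delta_nz|\le1/n$, the set of $\theta\in A$ with $\theta'\in A$ has volume at least $\frac12\operatorname{vol}A$ for large $n$, uniformly in $j$ and $z$. Integrating over this set and over $z$, and summing over $j$, we get

$$\int_AE_\theta|\delta_n^{-1}(t_n-\theta)|^m\,d\theta\ge c\operatorname{vol}(A)\sum_{j=l_n}^{l_n^2}\frac1j\to\infty .$$

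If (8) failed, the risks would be uniformly bounded, from some $n$ onwards, on a bounded set of positive volume. We have just excluded this. ∎

The condition $m_B>0$ for the normal approximation to the posterior is also exact.

**Theorem 6 :** *If $N\le k+\rho(k+b)$, there are independent observations satisfying (H.1)–(H.3) and (1) at $\theta_0=0$ for which the last assertion of Theorem 3 fails for every $\pi$.*

*Proof* : Let $r=2^l$, $\eta^\alpha=r^{-k-b}$ and $M=\eta^{-k}$. Let an observation $(y,z)$ have the density

$$(1-w(h))\varphi(y-h)+M\varphi(y)\,\psi((h-z)/\eta)$$

with respect to $dy\,\lambda_l(dz)$, where $w(h)\le Cr^{-k}$ is the mass of the second term. That term satisfies (10) with $p_j=1$, and is treated like the second peak in Lemma 3. Together with the inequality

$$|(x+x')^{1/q}-(t+t')^{1/q}|^q\le|x^{1/q}-t^{1/q}|^q+|x'^{1/q}-t'^{1/q}|^q,$$

which is the triangle inequality in $\ell^q$, this gives (12).

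Under $h=0$, the vector $y$ is standard normal and independent of $z$. The likelihood ratio is at most $e^{h'y-|h|^2/2}+M1\{|h-z|<\eta\}$. The indicator vanishes unless $|h|\le6r$, and

$$M^s\lambda_l\{z:|h-z|<\eta\}\le Cr^{-k-\rho(k+b)}\le Cr^{-N}.$$

Combine such observations as before, with $l_n\to\infty$, $\delta_n\le\delta_{n-1}/2$, $\Delta_n\delta_n\le1/n$ and (14). The same verification gives (H.1)–(H.3) and (1) at $0$.

With probability tending to one, the earlier observations and the prior contribute a factor in $[\frac12,2]$ on $\{|h|\le\Delta_n\}$. The unnormalised posterior then gives mass at most $2$ to $\{|h|\le2^{l_n}\}$, and at least $\frac12\varphi(y)\int\psi$ to its complement. So the posterior probability of the complement does not tend to zero in probability, whereas its probability under the approximating normal law does. ∎

*Remark 1* : Take $q=\alpha=2$ and $b=0$, the case of bounded Fisher information. Under (1), the mean square error of the level set estimator converges if $N>2k+2$, and that of the posterior mean if $N>k^2+2k+2$. For the MLE the condition is $N>6$ when $k=1$, and no $N$ suffices when $k\ge2$. Under the Hellinger bound (2) with $s=1/2$, the posterior mean needs $N>(k+2)^2/2$, while the median based on $L_n^{1/2}$ needs $N>2k+2$. By Theorem 5, none of these inequalities can be weakened.

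*Remark 2* : For $b=0$ and $\max(0,m_B)<m<m_*$, Theorems 4 and 5 apply to one and the same family. In it, the $m$-th moment of the level set estimator converges at every $\theta$, while that of every Bayes estimator of Section 4(b) is unbounded at almost every $\theta$. This is compatible with the optimality of Bayes estimators on the average, because the sets $F_n$ are sparse and change with $n$.

*Remark 3* : The three orders describe the worst case allowed by (H.1)–(H.3), and the examples use very rapidly decreasing $\delta_n$. A particular family may have more moments. In the regression of Section 1, (H.2) holds with $b=0$ and arbitrarily large $\alpha=q$. Theorems 2–4 then give convergence of all moments of order below $N-k$, against the true limit $N-k+1$.
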